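\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SPD}{\mathbb{S}_{++}^n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ALS}{\mathcal{ALS}}
\newcommand{\LS}{\mathcal{LS}}
\newcommand{\DLS}{\mathcal{DLS}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
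\DeclareMathOperator{\dist}{dist}

\title{Classification of Transport Costs with Affine Optimal Maps\\ with Application to Barycenters of Location-Scale Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport between location-scale mixtures is tractable when the components are joined by affine optimal maps. Luo and Zhang characterized the costs with this property among translation-invariant costs that are $C^2$ off a finite set, for positive definite matrices one of which has simple spectrum. We classify all continuous costs, translation-invariant or not, for every set of real matrices containing an invertible one. We then dispense with prescribing the matrices: in dimension $n\ge2$, if $4n-2$ explicit pairs of Gaussians are joined by some affine optimal maps, then a translation-invariant cost is quadratic or, up to an affine term, depends on one linear coordinate. Finally, we dispense with assuming that the maps are affine. For a broad class of strictly convex costs, closure of a location-scale family under equal-weight barycenters already forces affine optimal maps. As a consequence, for $n\ge2$ and $1<p,q<\infty$, Gaussian mixtures with the mixture $p$-Wasserstein metric over the $\ell_q$ norm form a geodesic space if and only if $p=q=2$.
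\end{abstract}

\section{Introduction}

Optimal transport (OT) between two finite mixtures can be replaced by a small discrete problem between their components. This idea was developed for Gaussian mixtures in~\cite{CGT,DD}, for general atoms in~\cite{DEN}, and for Minkowski-type costs by Luo and Zhang~\cite{LZ}. Its usefulness depends on two properties of the atoms. Optimal maps between atoms should be affine, so that the cost matrix is explicit, and barycenters of atoms should again be atoms. Gaussians have both properties for the quadratic cost. This article determines which other costs have them.

The closest earlier result is the characterization theorem of Luo and Zhang~\cite[Theorem 5.4]{LZ}. It concerns a cost $h(x-y)$, with $h$ continuous and $C^2$ off a finite set, and a measure whose density is positive on an open set. If $A$ is symmetric positive definite with distinct eigenvalues and $x\mapsto Ax+b$ is optimal for every $b$, then $h$ is a sum of convex functions of the eigencoordinates of $A$. A second positive definite matrix coupling two coordinates makes the corresponding functions quadratic. The converse of the first statement is proved for $C^2$ summands.

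Other work treats particular costs. Alfonsi and Jourdain~\cite{AJ} showed that coordinatewise monotone couplings are always optimal for $\|x-y\|_q^p$ only when $p=q$. For the Euclidean cost $|x-y|^p$ with $p\ne2$, Brizzi and Portinale~\cite[Theorem 5.1]{BP} determined the optimal maps $Ax+b$ with $A$ symmetric and $b$ in the range of $I-A$. Peyr\'e, Poon and Tron~\cite{PPT} studied when an optimal map identifies a bilinear cost. For the quadratic cost, Aldrigo~\cite{Al} showed that a location-scatter family need not be closed under barycenters, although it is when the generator is radially symmetric.

Our contributions are the following.
\begin{enumerate}
\item \textbf{Classification of Costs}: For any set of real matrices containing an invertible one, Theorems~\ref{thm:crit} and~\ref{thm:class} describe all continuous costs $c(x,y)$ for which the associated affine maps are optimal. This contains~\cite[Theorem 5.4]{LZ} and removes its assumptions of smoothness, translation invariance, symmetry, positivity and simple spectrum.
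\item \textbf{Affine Maps That Are Not Prescribed}: Theorem~\ref{thm:gauss} finds all continuous translation-invariant costs for which any two Gaussians are joined by some affine optimal map. It suffices to test $4n-2$ explicit pairs.
\item \textbf{Barycenters Force Affine Maps}: Theorem~\ref{thm:affine} shows that an optimal map is affine as soon as its displacement interpolation stays in a location-scale family. Theorem~\ref{thm:bary} deduces that closure under barycenters forces a quadratic cost for full families, and is equivalent to a separable cost for diagonal families. This part requires strict convexity and piecewise smoothness (Assumption~\ref{ass}).
\end{enumerate}

Section 2 collects the background. Section 3 proves the classification, Section 4 treats Gaussians, and Section 5 treats barycenters and mixtures. Section 6 concludes.

\section{Preliminaries}

We write $H\succeq0$ if the matrix $H$ is \emph{symmetric} and positive semidefinite, and $\SPD$ for the symmetric positive definite matrices. We put $T_{A,b}(x)=Ax+b$. A \emph{cost} is a continuous function $c:\R^n\times\R^n\to\R$. Translation-invariant costs are written $c_h(x,y)=h(x-y)$.

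\subsection{Optimal plans and cyclical monotonicity}
A set $\Gamma\subseteq\R^n\times\R^n$ is \emph{$c$-cyclically monotone} if
\begin{equation}\label{eq:cm}
\sum_{i=1}^{\ell}c(x_i,y_i)\le\sum_{i=1}^{\ell}c(x_{i+1},y_i),\qquad x_{\ell+1}=x_1,
\end{equation}
for all $\ell$ and all $(x_i,y_i)\in\Gamma$. We use two standard facts.
\begin{itemize}
\item[(F1)] Suppose that $c(x,y)\ge u(x)+v(y)$ with upper semicontinuous $u\in L^1(\mu_0)$ and $v\in L^1(\mu_1)$, and that the optimal cost between $\mu_0$ and $\mu_1$ is finite. Then a plan is optimal if and only if its support is $c$-cyclically monotone~\cite[Theorem 5.10]{Vi}.
\item[(F2)] If $h\ge0$ is strictly convex, $\mu_0$ is absolutely continuous and $c_h\in L^1(\mu_0\otimes\mu_1)$, then the optimal plan is unique and is induced by a Borel map~\cite[Theorem 6.2.4]{AGS}.
\end{itemize}
As in~\cite{LZ}, the hypotheses of (F1) are understood whenever we speak of optimality. Thus $T_{A,b}$ is optimal from $\mu$ to $(T_{A,b})_\#\mu$ exactly when its graph over $\supp\mu$ is $c$-cyclically monotone.

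We write $c\simeq c'$ if $c-c'$ has the form $u(x)+v(y)$. Such terms do not affect~\eqref{eq:cm}. In particular
\[
c\simeq c^\circ,\qquad c^\circ(x,y):=c(x,y)-c(x,0)-c(0,y)+c(0,0).
\]

\subsection{The mixed Hessian}
Let $M_c=-(\partial_{x_i}\partial_{y_j}c)_{i,j}$, in the sense of distributions. A \emph{smoothing} of $c$ is a convolution $c*\theta$ with $0\le\theta\in C_c^\infty(\R^{2n})$. Every cost is a locally uniform limit of its smoothings. The statements ``$M_cA\succeq0$'' and ``$M_cA$ is symmetric'' mean that this holds pointwise for every smoothing. For $c=c_h$ we have $M_c=\nabla^2h(x-y)$. For smooth $c$,
\begin{equation}\label{eq:int}
c^\circ(x,y)=-\int_0^1\!\!\int_0^1x\tp M_c(sx,ty)\,y\,ds\,dt .
\end{equation}

The next lemma is a form of the known fact that optimal graphs are spacelike and Lagrangian~\cite{KM}.

\begin{lemma}\label{lem:tangent}
Let $c$ be $C^2$ near $(\bar x,\bar y)$, let $\Gamma$ be $c$-cyclically monotone, and let $B$ be a matrix. Suppose that for every $v$, the set $\Gamma$ contains points $(\bar x+\delta v+o(\delta),\,\bar y+\delta Bv+o(\delta))$ as $\delta\downarrow0$. Then $M_c(\bar x,\bar y)B\succeq0$.
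\end{lemma}

\begin{proof}
Put $M=M_c(\bar x,\bar y)$. Up to functions of one variable, $c(\bar x+x,\bar y+y)$ equals $-x\tp My+o(|x|^2+|y|^2)$. Apply~\eqref{eq:cm} to the points associated with $v_1,\dots,v_\ell$, divide by $\delta^2$ and let $\delta\downarrow0$. This gives $\sum_i(v_i-v_{i+1})\tp MBv_i\ge0$. So the linear map $MB$ is cyclically monotone in the classical sense, which means $MB\succeq0$~\cite[Section 24]{Ro}.
\end{proof}

We will often use that $\dist(\bar x+\delta v,S)=o(\delta)$ for every $v$ when $\bar x$ is a Lebesgue density point of $S$.

\section{Costs admitting affine optimal maps}

This section proves the classification. Theorem~\ref{thm:crit} turns optimality into a linear differential condition on the cost, and Theorem~\ref{thm:class} solves that condition.

\begin{definition}
Let $\K(c)$ be the set of $A\in\R^{n\times n}$ such that the whole graph of $T_{A,b}$ is $c$-cyclically monotone for every $b\in\R^n$.
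\end{definition}

\begin{theorem}[Criterion for Affine Optimal Maps]\label{thm:crit}
Let $c$ be a cost, $A\in\R^{n\times n}$, and $S=\supp\mu$ for a probability measure $\mu$. Assume that $S=\R^n$, or that $c$ is translation-invariant and $S$ has positive Lebesgue measure. The following are equivalent:
\begin{itemize}
\item[(a)] the graph of $T_{A,b}$ over $S$ is $c$-cyclically monotone for a dense set of $b$;
\item[(b)] $M_cA\succeq0$;
\item[(c)] $A\in\K(c)$.
\end{itemize}
In particular, $\K(c)$ is a closed convex cone.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Assume (a). By continuity it holds for all $b$. Under either hypothesis on $S$, it then also holds for every translate $c(\cdot-x',\cdot-y')$ of $c$, and hence, by averaging, for every smoothing $c*\theta$. At a density point $\bar x$ of $S$, Lemma~\ref{lem:tangent} gives $M_{c*\theta}(\bar x,A\bar x)A\succeq0$. Translating $\theta$ yields (b).

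Assume (b). Since~\eqref{eq:cm} passes to limits, we may take $c$ smooth. We use a line integral argument of the kind found in~\cite{Ru}. Let $T=T_{A,b}$. The field $x\mapsto(\nabla_xc)(x,Tx)$ has the symmetric Jacobian $\nabla^2_{xx}c-M_cA$, so it is the gradient of some $\psi$. For all $x,v$,
\begin{align*}
&[c(x+v,Tx)-\psi(x+v)]-[c(x,Tx)-\psi(x)]\\
&\qquad=\int_0^1v\tp\big[\nabla_xc(x+tv,Tx)-\nabla_xc(x+tv,Tx+tAv)\big]\,dt\\
&\qquad=\int_0^1\!\!\int_0^tv\tp M_c(x+tv,Tx+sAv)Av\,ds\,dt\ \ge\ 0 .
\end{align*}
Summing along a cycle gives~\eqref{eq:cm}.
\end{proof}

\begin{remark}[One Map Usually Suffices]\label{rem:one}
Suppose that $1$ is not an eigenvalue of $A$ and that the whole graph of a single map $T_{A,b}$ is $c_h$-cyclically monotone. Then $A\in\K(c_h)$, because translating this graph by $(v,v)$ gives the graph of $T_{A,b+(I-A)v}$.
\end{remark}

Call a cost $k$ on $\R^d\times\R^d$ \emph{elementary} if $M_k\succeq0$. For $d=1$ these are exactly the continuous submodular functions. A translation-invariant cost $c_h$ is elementary exactly when $h$ is convex. For $d\ge2$, symmetry of $M_k$ is John's ultrahyperbolic system~\cite{Jo}.

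\begin{theorem}[Classification of Costs]\label{thm:class}
Let $\cA\subseteq\R^{n\times n}$ be any set containing an invertible matrix $A_0$.
\begin{itemize}
\item[\textbf{(i)}] \textbf{General costs}: $\cA\subseteq\K(c)$ if and only if
\begin{equation}\label{eq:gen}
c(x,y)\simeq-x\tp Gy+\sum_{\alpha=1}^rk_\alpha\big(L_\alpha x,\,L_\alpha A_0^{-1}y\big),
\end{equation}
where $r\ge0$, each $k_\alpha$ is elementary, and the matrices $G\in\R^{n\times n}$ and $L_\alpha\in\R^{d_\alpha\times n}$ satisfy, for all $A\in\cA$,
\[
GA\succeq0,\qquad L_\alpha A_0^{-1}A=\lambda_\alpha(A)L_\alpha\quad\text{with }\lambda_\alpha(A)\ge0 .
\]
\item[\textbf{(ii)}] \textbf{Translation-invariant costs}: $\cA\subseteq\K(c_h)$ if and only if, up to an affine function,
\begin{equation}\label{eq:ti}
h(z)=\tfrac12z\tp Gz+\sum_{\alpha=1}^r\varepsilon_\alpha h_\alpha(L_\alpha z),
\end{equation}
where $G$ is symmetric, each $h_\alpha:\R^{d_\alpha}\to\R$ is convex, $\varepsilon_\alpha=\pm1$, and, for all $A\in\cA$,
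\[
GA\succeq0,\qquad L_\alpha A=\varepsilon_\alpha\lambda_\alpha(A)L_\alpha\quad\text{with }\lambda_\alpha(A)\ge0 .
\]
\end{itemize}
In both cases the representation can be chosen so that the range of $G$ and the row spaces of $L_1,\dots,L_r$ are linearly independent subspaces.
\end{theorem}

The proof rests on the following lemma.

\begin{lemma}[Splitting]\label{lem:split}
Let $c$ be elementary, and let $\cB$ be a set of matrices such that $M_cB$ is symmetric for all $B\in\cB$. Then there is a decomposition $\R^n=N\oplus E_0\oplus E_1\oplus\dots\oplus E_r$, in which $N$ and $E_0$ may be zero, whose projections $P_\alpha$ onto $E_\alpha$ satisfy:
\begin{itemize}
\item[(a)] for $B\in\cB$, we have $P_0B=P_0BP_0$, and $P_\alpha B$ is a multiple of $P_\alpha$ for $\alpha\ge1$;
\item[(b)] $c^\circ(x,y)=\sum_{\alpha=0}^rc^\circ(P_\alpha x,P_\alpha y)$, and the term $\alpha=0$ is bilinear.
\end{itemize}
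\end{lemma}

\begin{proof}
The proof has two steps.

\step{Step 1: An Inner Product Adapted to the Cost.}
The values of all the functions $M_{c*\theta}$ form a convex cone $\mathcal H$ of positive semidefinite matrices. Choose $H_*\in\mathcal H$ of maximal rank and put $N=\ker H_*$. For $H\in\mathcal H$ we have $\ker(H+H_*)=\ker H\cap N$, so $N\subseteq\ker H$ by maximality.

Give $V=\R^n/N$ the inner product induced by $H_*$. Since $H_*B=B\tp H_*$, each $B\in\cB$ preserves $N$ and induces a self-adjoint operator on $V$. Each form $H\in\mathcal H$ is represented on $V$ by a self-adjoint operator $\hat H$. This operator commutes with every $B$, because $HB$ is symmetric.

Let $V_1,\dots,V_r$ be the joint eigenspaces of $\cB$ in $V$, that is, the maximal nonzero subspaces on which every $B$ is scalar. They are mutually orthogonal. Let $V_0$ be the orthogonal complement of their sum. All the $V_\alpha$ are invariant under every $B$ and every $\hat H$. Identify $V$ with a complement of $N$ in $\R^n$, and let $E_\alpha$ correspond to $V_\alpha$. Then (a) holds. Moreover, for $H\in\mathcal H$,
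\begin{equation}\label{eq:block}
u\tp Hv=0\quad\text{if $u\in N$, or if $u$ and $v$ lie in different spaces $E_\alpha$.}
\end{equation}

\step{Step 2: Third Derivatives.}
Fix a smoothing, let $M$ be its mixed Hessian, and at a fixed point define
\[
C(u,v,w)=(w\cdot\nabla_x)\,(u\tp Mv).
\]
This form is symmetric in $(u,w)$ by Schwarz's theorem, and in $(u,v)$ because $M$ is symmetric. So it is fully symmetric. By~\eqref{eq:block}, it vanishes if one argument lies in $N$ or if two arguments lie in different spaces $E_\alpha$. We regard it as a form on $V$.

For $B\in\cB$ we have $C(Bu,v,w)=C(u,Bv,w)$. By symmetry, $B$ can be moved between any two arguments. Hence for $B,B'\in\cB$,
\[
C(BB'u,v,w)=C(B'u,Bv,w)=C(u,Bv,B'w)=C(Bu,v,B'w)=C(B'Bu,v,w).
\]
Thus $U=\{u\in V:C(u,\cdot,\cdot)=0\}$ is invariant under $\cB$ and contains the range of every commutator $BB'-B'B$. The space $U^\perp$ is also invariant, so the operators of $\cB$ commute on it. Being self-adjoint, they are simultaneously diagonalizable there. Therefore $U^\perp\subseteq V_1\oplus\dots\oplus V_r$, that is, $V_0\subseteq U$.

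The same argument applies with $\nabla_y$ in place of $\nabla_x$. It follows that the $E_0$ block of $M$ is constant, and that the $E_\alpha$ block depends only on $(P_\alpha x,P_\alpha y)$. Now~\eqref{eq:int} and~\eqref{eq:block} give (b) for the smoothing. The decomposition does not depend on the smoothing, so (b) passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
We use Theorem~\ref{thm:crit} throughout.

\step{Step 1: Sufficiency.}
It is enough to treat each summand. The first summand has mixed Hessian $G$, and $GA\succeq0$. In (i), the map $(x,y)\mapsto(L_\alpha x,L_\alpha A_0^{-1}y)$ sends the graph of $T_{A,b}$ into the graph of an affine map with linear part $\lambda_\alpha(A)I$, and this matrix lies in $\K(k_\alpha)$. In (ii), the map $(x,y)\mapsto(L_\alpha x,L_\alpha y)$ gives the linear part $\varepsilon_\alpha\lambda_\alpha(A)I$, which lies in $\K(c_{\varepsilon_\alpha h_\alpha})$.

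\step{Step 2: Necessity in (i).}
Put $\tilde c(x,y)=c(x,A_0y)$. Then $\K(\tilde c)=A_0^{-1}\K(c)$ contains $\cB=A_0^{-1}\cA$, and $I\in\cB$. Apply Lemma~\ref{lem:split} to $\tilde c$ and $\cB$. Let $k_\alpha$ be the restriction of $\tilde c^{\,\circ}$ to $E_\alpha\times E_\alpha$, and let $B_\alpha=P_\alpha B|_{E_\alpha}$.

In a basis adapted to the decomposition, $M_{\tilde c}B$ is block diagonal, with a zero block on $N$ and blocks $M_{k_\alpha}B_\alpha$. Hence $M_{k_\alpha}B_\alpha\succeq0$ for all $B\in\cB$. Taking $B=I$ shows that $k_\alpha$ is elementary. For $\alpha\ge1$ the operator $B_\alpha$ is a scalar. This scalar is nonnegative unless $M_{k_\alpha}=0$, in which case $k_\alpha=0$ and we discard the term.

Let $L_\alpha$ be $P_\alpha$ followed by coordinates on $E_\alpha$. Define $G$ by $-x\tp Gy=k_0(P_0x,P_0A_0^{-1}y)$. Then~\eqref{eq:gen} holds, and $GA\succeq0$ is the inequality for the block $\alpha=0$. The range of $G$ lies in the row space of $P_0$, and the row spaces of $P_0,\dots,P_r$ are independent.

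\step{Step 3: Necessity in (ii).}
For $c=c_h$, the matrix $M_{\tilde c}A_0^{-1}=\nabla^2h(x-A_0y)$ is symmetric. So we may apply Lemma~\ref{lem:split} with $\cB=A_0^{-1}\cA\cup\{A_0^{-1}\}$. The matrices with property (a) form an algebra containing $I$, which therefore contains $A_0$ and all of $\cA$. Since $c^\circ(x,y)=\tilde c^{\,\circ}(x,A_0^{-1}y)$, property (b) then holds for $c$ as well.

Now $c^\circ(x,-y)=h(x+y)-h(x)-h(y)+h(0)$. By (b), $h-h(0)$ is the sum of its restrictions to $N,E_0,\dots,E_r$. It is additive and continuous on $N$, hence linear there. Its Hessian on $E_0$ is constant, so it is a polynomial of degree at most two there. This gives the affine and quadratic terms in~\eqref{eq:ti}.

As in Step 2, the inequality $(\nabla^2h)A\succeq0$ holds block by block. For $\alpha=0$ it gives $GA\succeq0$. For $\alpha\ge1$ write $P_\alpha A=a_\alpha(A)P_\alpha$, and let $\varepsilon_\alpha$ be the sign of $a_\alpha(A_0)\ne0$. Then $h_\alpha=\varepsilon_\alpha h|_{E_\alpha}$ is convex. Moreover $\varepsilon_\alpha a_\alpha(A)\ge0$ for all $A\in\cA$ unless $h_\alpha$ is affine, in which case we absorb it into the affine term. Independence follows as before.
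\end{proof}

For positive definite matrices the classification takes an orthogonal form.

\begin{corollary}\label{cor:spd}
Let $\emptyset\ne\cA\subseteq\SPD$. Let $E_1,\dots,E_r$ be its joint eigenspaces, let $E_0$ be the orthogonal complement of their sum, and let $z_\alpha$ denote the orthogonal projection of $z$ onto $E_\alpha$. Then
\begin{align*}
\cA\subseteq\K(c_h)&\iff h(z)=\tfrac12z_0\tp Gz_0+\sum_{\alpha=1}^rh_\alpha(z_\alpha)\ \text{ up to an affine function},\\
\cA\cup\{I\}\subseteq\K(c)&\iff c(x,y)\simeq\tfrac12(x_0-y_0)\tp G(x_0-y_0)+\sum_{\alpha=1}^rk_\alpha(x_\alpha,y_\alpha),
\end{align*}
for some $G\succeq0$ commuting with $\cA$, convex $h_\alpha$ and elementary $k_\alpha$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:class}, with $A_0=I$ in the second case. In both cases $G$ is symmetric, so $GA\succeq0$ means that $G$ commutes with $A$ and $G\succeq0$. In particular $G$ preserves each $E_\alpha$. The rows of each nonzero $L_\alpha$ lie in one joint eigenspace, and $\varepsilon_\alpha=1$. It remains to collect the terms belonging to each space.
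\end{proof}

\begin{remark}[Comparison with the Theorem of Luo and Zhang]
If $\cA=\{A\}$ and $A$ has simple spectrum, then $E_0=0$ and the $E_\alpha$ are the eigenlines. This gives parts (i) and (ii) of~\cite[Theorem 5.4]{LZ} without smoothness. If a second matrix has a nonzero $(i,j)$ entry in the eigenbasis of $A$, with $i\ne j$, then the $i$th and $j$th eigenvectors lie in $E_0$, and commutation makes $G$ diagonal with $G_{ii}=G_{jj}$. This is part (iii).
\end{remark}

\begin{remark}[Three Matrices Determine the Quadratic Cost]
Let $n\ge2$, $A=\diag(1,\dots,n)$ and $A'=I+\mathbf 1\mathbf 1\tp$. These matrices have no common nontrivial invariant subspace. By Corollary~\ref{cor:spd}, every cost with $I,A,A'\in\K(c)$ satisfies $c\simeq\kappa|x-y|^2$ for some $\kappa\ge0$. Two matrices $A_0,A_1\in\SPD$ never suffice. Indeed $A_0^{-1}A_1$ has a left eigenvector $L_1$ with positive eigenvalue, and one can take $k_1(s,t)=(s-t)^4$ in~\eqref{eq:gen}.
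\end{remark}

\begin{remark}[The Invertible Matrix Is Needed]
Let $n=2$, $A=e_1e_2\tp$ and $h(z)=z_1e^{z_2}$. Then $(\nabla^2h)A=\diag(0,e^{z_2})\succeq0$, but $h$ is not of the form~\eqref{eq:ti}.
\end{remark}

\section{Affine optimal maps between Gaussian distributions}

Many affine maps push one Gaussian to another, and different costs may select different ones. This section therefore assumes only that \emph{some} affine map is optimal. Put $v_j=(1,j,\dots,j^{n-1})\tp$ and
\[
\cT=\big\{2(I+t\,v_jv_j\tp):\ t\in\{1,2\},\ 1\le j\le2n-1\big\}\subseteq\SPD .
\]

\begin{theorem}[Costs with Affine Maps between Gaussians]\label{thm:gauss}
Let $n\ge2$ and let $h$ be continuous. The following are equivalent:
\begin{itemize}
\item[(a)] for all $\Sigma_0,\Sigma_1\in\SPD$ there is $A\in\K(c_h)$ with $A\Sigma_0A\tp=\Sigma_1$;
\item[(b)] for each of the $4n-2$ matrices $\Sigma\in\cT$, some affine map with $c_h$-cyclically monotone graph pushes $\mathcal N(0,I)$ to $\mathcal N(0,\Sigma)$;
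\item[(c)] $h$ is a polynomial of degree at most two, or, up to an affine function, $h(z)=f(\xi\cdot z)$ with $\xi\ne0$ and $f$ convex or concave.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Assume (b), and let $\cA$ be the set of linear parts of the given maps. Each $A\in\cA$ satisfies $AA\tp=\Sigma\succeq2I$, so neither $0$ nor $1$ is an eigenvalue. By Remark~\ref{rem:one}, $\cA\subseteq\K(c_h)$.

Call a subspace $F$ invariant if $A\tp F\subseteq F$ for all $A\in\cA$, and let $\pi_F$ be the orthogonal projection onto $F$. Let $F$ be invariant and $AA\tp=2(I+tv_jv_j\tp)$. The Gram determinant of the image under $A\tp$ of an orthonormal basis of $F$ is
\[
\det(A\tp|_F)^2=2^{\dim F}\big(1+t|\pi_Fv_j|^2\big).
\]
Suppose that $F'$ and $F''$ are nonzero invariant subspaces with $F'\cap F''=0$. Determinants multiply over direct sums, so
\[
1+t|\pi_{F'\oplus F''}v_j|^2=\big(1+t|\pi_{F'}v_j|^2\big)\big(1+t|\pi_{F''}v_j|^2\big),\qquad t=0,1,2 .
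\]
The coefficient of $t^2$ must vanish. Thus each $v_j$ is orthogonal to $F'$ or to $F''$, and $n$ of these vectors lie in a hyperplane. This contradicts the nonvanishing of Vandermonde determinants, so no such pair $F',F''$ exists.

Now write $h$ as in~\eqref{eq:ti}, with independent subspaces. The row spaces of the $L_\alpha$ are invariant, and so is the range of $G$, since $A\tp G=GA$. Hence at most one of these spaces is nonzero. Every line in the row space of $L_\alpha$ is invariant, so that space has dimension at most one. This proves (c).

Assume (c). The solutions of $A\Sigma_0A\tp=\Sigma_1$ are $A=\Sigma_1^{1/2}O\Sigma_0^{-1/2}$ with $O$ orthogonal. If $\nabla^2h=G$ is constant, the polar decomposition gives $O$ with $\Sigma_0^{1/2}G\Sigma_1^{1/2}O\succeq0$, which means $GA\succeq0$. In the other case, put $\lambda=\pm|\Sigma_1^{1/2}\xi|/|\Sigma_0^{1/2}\xi|$, with the plus sign if $f$ is convex. Choose $O$ with $O\tp\Sigma_1^{1/2}\xi=\lambda\Sigma_0^{1/2}\xi$. Then $\xi\tp A=\lambda\xi\tp$. In both cases $A\in\K(c_h)$ by Theorem~\ref{thm:class}.
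\end{proof}

\begin{remark}
For $h(z)=\sum_i|z_i|^p$ with $p\ge1$ and $p\ne2$, condition (c) fails. So the optimality assertion of~\cite[Theorem 5.11]{LZ}, which is also stated for nondiagonal matrices, does not hold in that generality. The diagonal case, which is the one used in the experiments of~\cite{LZ}, is correct by Corollary~\ref{cor:spd}.
\end{remark}

\section{Barycenters of location-scale families}

This section removes the hypothesis that the optimal maps are affine. Following~\cite{LZ}, let $\ALS(\mu)$, $\LS(\mu)$ and $\DLS(\mu)$ consist of the measures $(T_{A,b})_\#\mu$, where $b\in\R^n$ and $A$ is, respectively, invertible, symmetric positive definite, or positive diagonal. We write $\mathcal P_2(\R^n)$ for the probability measures with finite second moments.

\begin{assumption}\label{ass}
The function $h:\R^n\to[0,\infty)$ is strictly convex. Moreover, $\R^n$ is a countable union of sets $Z$, each relatively open in an affine subspace (possibly a point), such that $h|_Z$ is $C^2$ with positive definite Hessian.
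\end{assumption}

Taking for $Z$ the sets on which the signs of the coordinates are fixed, we see that this covers $\|z\|_q^p$ for $1<p,q<\infty$. It also covers the costs $\sum_i\lambda_i\varphi(\eta_i|z_i|)$ of~\cite{LZ} whenever $\varphi$ is $C^2$ with $\varphi''>0$ on $(0,\infty)$.

\subsection{Displacement interpolations inside a family}
Let $T$ be a $c_h$-optimal Borel map from $\mu_0$. Put $T_t=(1-t)\,\mathrm{Id}+tT$ and $\mu_t=(T_t)_\#\mu_0$. The following Jacobian equation is classical for the quadratic cost~\cite{Mc}; for $|z|^p$, compare~\cite[Theorem 6.2.7]{AGS}. We prove it because our costs may degenerate along hyperplanes.

\begin{lemma}[Jacobian Equation]\label{lem:jac}
Let $h$ satisfy Assumption~\ref{ass}. Let $D\subseteq(0,1)$ be countably infinite, and suppose that $\mu_t$ has a Borel density $\rho_t$ for $t\in D\cup\{0\}$. Then there are Borel functions $\lambda_1,\dots,\lambda_n\ge0$ such that, for $\mu_0$-a.e.\ $x$,
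\begin{equation}\label{eq:jac}
\rho_0(x)=\rho_t(T_tx)\prod_{i=1}^n\big(1-t+t\lambda_i(x)\big),\qquad t\in D .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ be a Borel set of full $\mu_0$-measure over which the graph of $T$ is $c_h$-cyclically monotone.

\step{Step 1: Injectivity.}
Suppose that $T_tx=T_tx'$ with $x,x'\in\Omega$ and $0<t<1$. Put $z=x-Tx$ and $z'=x'-Tx'$. Then $x-x'=t(z-z')$, so
\[
x-Tx'=tz+(1-t)z',\qquad x'-Tx=(1-t)z+tz' .
\]
Strict convexity and~\eqref{eq:cm} force $z=z'$, and so $x=x'$. Thus $T_t$ is injective on $\Omega$. In particular it maps Borel subsets of $\Omega$ to Borel sets.

\step{Step 2: Differentiability on Slices.}
We refine the cover in Assumption~\ref{ass} as follows. Each $Z$ is a ball of some radius $\varrho$ about a point $z_0$ in an affine space $z_0+W$, where $W$ carries the inner product given by the Hessian of $h|_{z_0+W}$ at $z_0$. On the concentric ball of radius $2\varrho$, this Hessian is continuous and within $1/2$ of the identity in operator norm. Partition $\Omega$ into countably many Borel sets $\Omega'$, on each of which $x-Tx$ lies in a single $Z$. Fix $\Omega'$ and put $d=\dim W$. If $d=0$, then $T_t$ is a translation on $\Omega'$, and by Step 1,~\eqref{eq:jac} holds there with all $\lambda_i=1$. Assume $d\ge1$.

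We use Minty's change of variables, as in~\cite{MPW}. Cut a slice $\Omega'\cap(a+W)$ into countably many Borel pieces of diameter less than $\varrho$. Take $x,x'$ in one piece, and put $u=x-x'$ and $v=Tx-Tx'$. Both vectors lie in $W$. The four arguments of $h$ below lie in the doubled ball. Integrating the Hessian over the parallelogram that they span gives
\[
0\le h(x-Tx')+h(x'-Tx)-h(x-Tx)-h(x'-Tx')\le\langle u,v\rangle+\tfrac12|u||v| .
\]
Hence $|u+v|^2\ge\frac12(|u|^2+|v|^2)$. So on this piece $x=\Phi(x+Tx)$, where $\Phi$ extends to a Lipschitz map between $d$-dimensional affine spaces.

The points where $\Phi$ has no invertible derivative have a null image, by the area formula. The other points are covered by countably many Borel sets on which $\Phi$ has a Lipschitz inverse~\cite[3.2.2]{Fe}. Therefore, up to a $d$-dimensional null set, the slice is a countable union of Borel sets on which $T$ is Lipschitz.

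Almost every point $x$ of such a set is a density point at which $T$ has a derivative $DT(x):W\to W$ relative to the set. Lemma~\ref{lem:tangent}, in dimension $d$, gives $\nabla^2(h|_Z)(x-Tx)\,DT(x)\succeq0$. The first factor is positive definite, so the eigenvalues of $DT(x)$ are real and nonnegative.

\step{Step 3: Change of Variables.}
Let $t\in D$. By Step 1, $T_t$ pushes $\rho_0\mathbf 1_{\Omega'}\,dx$ to $\rho_t\mathbf 1_{T_t\Omega'}\,dx$. It maps $\Omega'\cap(a+W)$ into $a-tz_0+W$, so it acts on $\R^n/W$ as a translation. Test the push-forward identity against $f(y)\chi(y+W)$, with $\chi$ bounded and Borel on $\R^n/W$, and $f$ in a countable dense subset of $C_0(\R^n)$. By Fubini's theorem, the same identity holds on almost every slice, with $d$-dimensional Lebesgue measure. The area formula for the injective map $T_t$ now gives
\[
\rho_0(x)=\rho_t(T_tx)\det\big((1-t)I_W+t\,DT(x)\big),\qquad t\in D,
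\]
at almost every point of almost every slice. This is~\eqref{eq:jac}, with $n-d$ of the $\lambda_i$ equal to $1$.

It remains to check measurability across slices. The map $\lambda\mapsto(\prod_i(1-t+t\lambda_i))_{t\in D}$ is continuous and injective on the $\sigma$-compact set $\{0\le\lambda_1\le\dots\le\lambda_n\}$. So its image in $\R^D$ is Borel, and so is its inverse. The map $x\mapsto(\rho_0(x)/\rho_t(T_tx))_{t\in D}$ is Borel and defined $\mu_0$-a.e. By Fubini's theorem it takes values in that image $\mu_0$-a.e. Composing it with the inverse gives the functions $\lambda_i$.
\end{proof}

\begin{theorem}[Interpolations in a Location-Scale Family Are Affine]\label{thm:affine}
Let $h$ satisfy Assumption~\ref{ass}, let $\mu_0\in\mathcal P_2(\R^n)$ be absolutely continuous, and let $T$ be a $c_h$-optimal map from $\mu_0$. Suppose that $\mu_t\in\ALS(\mu_0)$ for all $t$ in a set $D\subseteq(0,1)$ with an accumulation point in $(0,1)$. Then $T$ agrees $\mu_0$-a.e.\ with an affine map. If $\mu_t\in\DLS(\mu_0)$ for $t\in D$, then its linear part is diagonal with nonnegative entries.
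\end{theorem}

\begin{proof}
We may take $D$ countable. Let $X\sim\mu_0$, $Y=T(X)$ and $X_t=T_t(X)$. Since $X$ and $X_t$ are square integrable for $t\in D$, so is $Y$. Define the polynomial
\[
Q(s)=\frac{\det\Cov(X+sY)}{\det\Cov(X)} .
\]

\step{Step 1: An Entropy Identity.}
For $t\in D\cup\{0\}$ put $U_t=\log\rho_t(X_t)+\frac12\log\det\Cov(X_t)$. Since $\mu_t$ is an invertible affine image of $\mu_0$, the variables $U_t$ and $U_0$ have the same law. With $s=t/(1-t)$, Lemma~\ref{lem:jac} gives
\[
U_0-U_t=\sum_{i=1}^n\log\big(1+s\lambda_i(X)\big)-\tfrac12\log Q(s),
\]
which is bounded below.

A truncation argument~\cite{Si} avoids any assumption of finite entropy. Let $\tau_j$ be truncation to $[-j,j]$. The variable $\tau_j(U_0)-\tau_j(U_t)$ has mean zero, and its positive and negative parts increase to those of $U_0-U_t$. Hence $U_0-U_t$ is integrable with mean zero, that is,
\begin{equation}\label{eq:entropy}
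F(s):=\E\sum_{i=1}^n\log\big(1+s\lambda_i(X)\big)=\tfrac12\log Q(s),\qquad s=\frac t{1-t},\ t\in D .
\end{equation}

\step{Step 2: The Zeros of $Q$ Are Real.}
By~\eqref{eq:entropy}, $\E\log(1+\lambda_i(X))<\infty$. For $s$ in a compact subset of $\mathbb C\setminus(-\infty,0]$ and $\lambda\ge0$, the principal logarithm satisfies $|\log(1+s\lambda)|\le\mathrm{const}+\log(1+\lambda)$. So $F$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. By the identity theorem, $Q=e^{2F}$ on this domain. Since also $Q(0)=1$, every complex zero of $Q$ is real and negative.

\step{Step 3: Linear Regression.}
Write $Y=BX+b+R$, where $R$ is centered and uncorrelated with $X$. For real $s$,
\begin{equation}\label{eq:reg}
\Cov(X+sY)=(I+sB)\Cov(X)(I+sB)\tp+s^2\Cov(R).
\end{equation}
With $\beta(s)=\det(I+sB)$, it follows that $\beta^2\le Q$ on $\R$. Thus $\deg\beta^2\le\deg Q$, and $\beta^2$ vanishes at every real zero of $Q$ to at least the same order. By Step 2, $Q$ divides $\beta^2$. As $\beta(0)=Q(0)=1$, we get $Q=\beta^2$.

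For small $s\ne0$, the first term on the right of~\eqref{eq:reg} is positive definite, and adding $s^2\Cov(R)\succeq0$ leaves its determinant unchanged. Hence $\Cov(R)=0$, and $Y=BX+b$ almost surely.

\step{Step 4: The Diagonal Case.}
If $\mu_t\in\DLS(\mu_0)$, then $X_t$ and $X$ have the same correlation matrix. So $Q(s)=\prod_i\Var(X^{i}+sY^{i})/\Var(X^{i})$, where superscripts denote coordinates. This holds for infinitely many $s$, hence identically. If $Y^i$ is not constant, the $i$th factor has degree two, and by Step 2 it has a zero $s_i<0$. Then $Y^i+X^i/s_i$ is constant.
\end{proof}

\subsection{Closure under barycenters}
Let $C_h$ denote the optimal transport cost for $c_h$. A \emph{midpoint} of $\mu_0$ and $\mu_1$ is a probability measure $\nu$ minimizing
\begin{equation}\label{eq:mid}
C_h(\mu_0,\nu)+C_h(\nu,\mu_1).
\end{equation}
When $h$ is even, as for the costs $\varphi\circ d$ of~\cite{LZ}, this is the barycenter with weights $(\frac12,\frac12)$.

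\begin{theorem}[Costs Whose Barycenters Preserve a Family]\label{thm:bary}
Let $n\ge2$ and let $h$ satisfy Assumption~\ref{ass}. Let $\mu\in\mathcal P_2(\R^n)$ be absolutely continuous, with $\int h(Ax+b)\,d\mu(x)<\infty$ for all $A$ and $b$.
\begin{itemize}
\item[\textbf{(i)}] \textbf{Full families}: If $\LS(\mu)$ or $\ALS(\mu)$ is closed under midpoints, then $h$ is a quadratic polynomial. The converse holds if $\mu$ is radially symmetric.
\item[\textbf{(ii)}] \textbf{Diagonal families}: $\DLS(\mu)$ is closed under midpoints if and only if $h$ has the form $h(z)=\sum_{i=1}^nh_i(z_i)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $g(z)=h(z/2)$, which also satisfies Assumption~\ref{ass}. Since $g(x-y)\le\frac12h(x)+\frac12h(-y)$, fact (F2) applies to $g$ and any two members of $\ALS(\mu)$.

\step{Step 1: From Midpoints to Dyadic Times.}
Let $(X,Y)$ be the $c_g$-optimal coupling of two such members $\mu_0,\mu_1$, and put $X_t=(1-t)X+tY$. Given $\nu$, glue optimal plans for the two terms of~\eqref{eq:mid} into a triple $(X',Z',Y')$. By convexity,
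\[
\E\big[h(X'-Z')+h(Z'-Y')\big]\ge2\,\E g(X'-Y')\ge2C_g(\mu_0,\mu_1).
\]
Equality requires $Z'=(X'+Y')/2$ and optimality of $(X',Y')$, and the triple $(X,X_{1/2},Y)$ attains it. So the minimum of~\eqref{eq:mid} is $2C_g(\mu_0,\mu_1)$, and the unique midpoint is the law of $X_{1/2}$. Moreover $(X,X_{1/2})$ and $(X_{1/2},Y)$ are $c_h$-optimal. Equivalently, $(2X,2X_{1/2})$ and $(2X_{1/2},2Y)$ are $c_g$-optimal.

Let $\mathcal F$ be one of the three families. Suppose that it contains $\mu_0,\mu_1$ and is closed under midpoints. It is also invariant under positive dilations. By induction on $\ell$, each pair $(2^\ell X_{j/2^\ell},\,2^\ell X_{(j+1)/2^\ell})$ with $0\le j<2^\ell$ is $c_g$-optimal and has marginals in $\mathcal F$. Thus the law of $X_t$ lies in $\mathcal F$ for all dyadic $t$. By Theorem~\ref{thm:affine}, every $c_g$-optimal map between members of $\mathcal F$ is affine.

\step{Step 2: Diagonal Families.}
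Suppose that $\DLS(\mu)$ is closed under midpoints, and let $A=\diag(1,\dots,n)$. By Theorem~\ref{thm:affine}, the $c_g$-optimal map from $\mu$ to $(T_{A,b})_\#\mu$ has a nonnegative diagonal linear part. Comparing means and variances shows that it is $T_{A,b}$. This holds for all $b$, so $A\in\K(c_g)$ by Theorem~\ref{thm:crit}. By Corollary~\ref{cor:spd}, $g$ and $h$ are separable. Conversely, if $h$ is separable, the same corollary shows that positive diagonal affine maps are $c_g$-optimal. Midpoints then lie in $\DLS(\mu)$ by Step 1.

\step{Step 3: Full Families.}
Suppose that $\mathcal F=\LS(\mu)$ or $\ALS(\mu)$ is closed under midpoints. It has members of every covariance in $\SPD$. Choose one with covariance $I$, translated so that $0$ is a density point of its support $S$. Fix $\Sigma\in\cT$ and an integer $j\ge1$. Let $\nu_0$ be the dilation of the chosen measure by $j$, and let $m_0$ be the mean of $\nu_0$. Fix a member of $\mathcal F$ with covariance $j^2\Sigma$, and let $\nu^m$ be its translate with mean $m$.

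By Step 1, the optimal map from $\nu_0$ to $\nu^m$ is $x\mapsto A(m)(x-m_0)+m$, where $A(m)A(m)\tp=\Sigma$. In particular $A(\cdot)$ is bounded. It is also continuous. Indeed, if $m_i\to m$ and $A(m_i)\to A$, then the limit map pushes $\nu_0$ to $\nu^m$ and is cyclically monotone over $\supp\nu_0$, so $A=A(m)$ by (F1) and (F2).

By Brouwer's theorem, $m\mapsto A(m)m_0$ has a fixed point, and at that point the optimal map is linear. We thus obtain $A_j$ with $A_jA_j\tp=\Sigma$ whose graph over $jS$ is $c_g$-cyclically monotone. Along a subsequence $A_j\to A$. Since $\dist(v,jS)\to0$ for every $v$, the whole graph of $A$ is $c_g$-cyclically monotone. Hence $g$ satisfies condition (b) of Theorem~\ref{thm:gauss}. Strict convexity excludes the second alternative in (c), so $h$ is quadratic.

Conversely, let $h$ be quadratic and $\mu$ radially symmetric. Then $\LS(\mu)=\ALS(\mu)$, and its members are determined by their means and covariances. By Theorem~\ref{thm:gauss}(a), any two of them are joined by a map $T_{A,b}$ with $(\nabla^2g)A\succeq0$. The eigenvalues of $A$ are nonnegative, so $(I+A)/2$ is invertible and the midpoint lies in the family.
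\end{proof}

\subsection{Gaussian mixtures}
Let $W_{p,q}$ be the $p$-Wasserstein metric over the $\ell_q$ norm. The mixture metric of~\cite{DD,DEN,LZ} is defined by
\[
MW_{p,q}\Big(\sum_ia_i\mu_i,\ \sum_jb_j\nu_j\Big)^p=\min_w\sum_{i,j}w_{ij}\,W_{p,q}(\mu_i,\nu_j)^p,
\]
where $w$ ranges over the couplings of the weight vectors $a$ and $b$.

\begin{corollary}
Let $n\ge2$ and $1<p,q<\infty$. The finite mixtures of nondegenerate Gaussians form a geodesic space for $MW_{p,q}$ if and only if $p=q=2$. Those with diagonal covariances form a geodesic space if and only if $p=q$.
\end{corollary}

\begin{proof}
Let $h=\|\cdot\|_q^p$. If the space is geodesic, any two atoms $\mu_0,\mu_1$ have a metric midpoint $\sum_jb_j\nu_j$ with all $b_j>0$. Then
\[
\sum_jb_j\big[C_h(\mu_0,\nu_j)+C_h(\nu_j,\mu_1)\big]=2^{1-p}\,W_{p,q}(\mu_0,\mu_1)^p .
\]
By Step 1 of the previous proof, the right-hand side is the minimum of~\eqref{eq:mid}. So each atom $\nu_j$ is the midpoint of $\mu_0$ and $\mu_1$. By Theorem~\ref{thm:bary}, $h$ is quadratic in the first case, which gives $p=q=2$. It is separable in the second case, and $h(e_1+e_2)=h(e_1)+h(e_2)$ gives $p=q$.

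Conversely, for these exponents the optimal maps between atoms are affine, with positive definite (respectively, positive diagonal) linear part. Their displacement interpolations are geodesics consisting of atoms. Mixtures over a geodesic space of atoms form a geodesic space~\cite{DEN}.
\end{proof}

\section{Conclusion}

For any set of matrices containing an invertible one, the continuous costs with the corresponding affine optimal maps consist of a bilinear part and elementary costs on joint eigenspaces. For translation-invariant costs, rigidity persists when the matrices are not prescribed. Under Assumption~\ref{ass} it persists even when the maps are not known to be affine: closure under midpoints alone restricts full location-scale families to quadratic costs, and diagonal families to separable costs.

Two questions remain open here. For sets of matrices whose convex hull contains no invertible matrix, we have the criterion of Theorem~\ref{thm:crit} but no normal form. Also, Section 5 does not cover costs outside Assumption~\ref{ass}, such as the $\ell_1$ and Huber costs, whose midpoints need not be unique.

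\end{document}
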